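# Reweighting Teacher Queries for Gaussian-Rate Spatial Effect Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative effect distillation (GED) summarizes a conditional image generator by regressing its outputs on covariates. For $M$ queries, $p$ covariates, and $q$ spatial basis functions, Lee and Park (2026) bound the stochastic error by a multiple of $\sqrt{(pq+\log(1/\eta))/M}$, provided that $M\gtrsim pq+\log(1/\eta)$. We keep their queries and assumptions, but weight each query by the reciprocal of one minus its own weighted leverage. The resulting estimator satisfies a sharper integrated bound as soon as $M\gtrsim p+\log(1/\eta)$. In the same range, it estimates each regional effect at the dimension-free rate $\sqrt{\log(1/\eta)/M}$. Under the original budget, it attains the Gaussian minimax rate in every seminorm. Unweighted least squares can be inconsistent where our estimator converges at rate $M^{-1/2}$. We also obtain asymptotic normality with the sandwich variance whenever $p/M\to0$. A second estimator gives a root-$M$ linear expansion for $M\gtrsim p$ under fourth moments alone.

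## 1 Introduction

An analyst who distills an image generator usually asks local questions, such as how one covariate changes one region after adjustment for the others. The generator's conditional mean is rarely linear. The answer is therefore a coefficient of a best linear approximation, which must be estimated in a misspecified model.

Theorem 1 of Lee and Park (2026) addresses this problem for least squares with $M$ independent covariate queries and $K$ generated images per query. It states that, with probability at least $1-\eta$,

$$\|\widehat\beta-\beta^\dagger\|_{L^2}\le d_\theta+\rho_q+\frac C\kappa\Big(B_\theta+\frac{\sigma_\theta}{\sqrt K}\Big)\sqrt{\frac{(p+1)q+\log(1/\eta)}M}+\epsilon_{\rm op}, \tag{1}$$

provided that $M\ge C\{(p+1)q+\log(1/\eta)\}$. Applied to a single effect, this bound charges for all $(p+1)q$ coefficients.

A better analysis of least squares cannot remove the dependence on dimension. Under misspecification, one coefficient can have bias of order $p/M$, which dominates its standard error when $p\gg\sqrt M$. Normal approximations for least squares accordingly require $p=o(\sqrt M)$, up to logarithms (Kuchibhotla et al., 2020). First-order corrections extend the range to about $p=o(M^{2/3})$ (Chang et al., 2023; Lin et al., 2024). Corrections of growing order reach $M/\mathrm{polylog}(M)$ (Liu et al., 2017), and Chang and Kuchibhotla (2026) require $p\log^2M=o(M)$. Every result known to us for a general unknown design stops short of $p\asymp M$ by at least a logarithmic factor. We close this gap, using only the query pairs.

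First, we introduce *leverage-balanced distillation*. It is one weighted least-squares fit, with weights that solve a concave program and are shared by all pixels.

Second, under the assumptions behind (1), we prove a dimension-free bound and a linear expansion for individual effects when $M\gtrsim p$. These yield an integrated bound that implies (1) with no restriction on $q$. They also yield a Gaussian-rate bound for every seminorm when $M\gtrsim pq$.

Third, we show that fourth moments suffice for the linear expansion at fixed confidence, again for $M\gtrsim p$.

Fourth, we show that the rates for individual effects and for seminorms are optimal, that $M>p$ is necessary, and that least squares does not attain these rates.

Sections 2 and 3 give the notation and setting, Section 4 defines the estimator, and Section 5 states the guarantees. The appendices contain related work, limitations, and all proofs.

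## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm, and
$$\|\xi\|_{\psi_a}=\inf\{t>0:\mathbb E\exp(|\xi/t|^a)\le2\}.$$
Put $d=p+1$ with $p\ge1$, and put $L=\log(5/\eta)$ for $\eta\in(0,1)$. The positive constants $c$ and $C$ depend only on the constant $C_0$ in the assumptions, and they may differ between occurrences.

We use the following standard facts (Vershynin, 2018): Bernstein's inequality, the bounds $\|\xi\zeta\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\zeta\|_{\psi_2}$ and $\|\xi\|_r\le Cr\|\xi\|_{\psi_1}$, volumetric bounds for nets, and Gaussian concentration.

## 3 Problem setup

### 3.1 Queries and target

The covariates $X_1,\dots,X_M\in\mathbb R^p$ are independent draws from a design $\nu$. Put $Z=(1,X^\top)^\top$ and $\Sigma=\mathrm{Cov}(X)$. Assume that $\Gamma=\mathbb EZZ^\top$ is nonsingular, and put $W=\Gamma^{-1/2}Z$.

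At each $X_m$, the teacher generates $K$ independent images. Let $V_m\in\mathbb R^q$ contain the coefficients of their average in an orthonormal spatial basis. Define
$$A^\star=\Gamma^{-1}\mathbb EZV^\top,\qquad R=V-A^{\star\top}Z,$$
so that $\mathbb EZR^\top=0$. The residual splits as $R=U_\theta(X)+E$, where $U_\theta(X)=\mathbb E(R\mid X)$ is the nonlinear part of the teacher mean and $E$ is Monte Carlo error.

The last $p$ rows of $A^\star$ define the finite-basis slope maps. As in (1), $\rho_q$ is their $L^2$ distance from the unrestricted teacher slope maps. The teacher bias $d_\theta$ is the distance from the latter maps to the reference maps $\beta^\dagger$.

**Assumption 1.** *For all $a\in\mathbb R^d$, $\|a^\top W\|_{\psi_2}\le C_0|a|$.*

**Assumption 2.** *There is a positive definite $q\times q$ matrix $\Lambda$ such that $\|W^\top HR\|_{\psi_1}\le\|H\Lambda^{1/2}\|_F$ for all $H\in\mathbb R^{d\times q}$.*

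**Remark 1.** The hypotheses of (1) are Assumption 1, $\Gamma\succeq\kappa I$, and
$$\|Z^\top HU_\theta\|_{\psi_1}\le CB_\theta\|H\|_F,\qquad \|Z^\top HE\|_{\psi_1}\le C\sigma_\theta K^{-1/2}\|H\|_F.$$
Replacing $H$ by $\Gamma^{-1/2}H$ shows that they imply Assumption 2 with $\Lambda=C\kappa^{-1}\tau^2I_q$, where $\tau=B_\theta+\sigma_\theta/\sqrt K$.

### 3.2 The bias of unweighted distillation

Least squares discounts the residuals of high-leverage queries. This creates bias when leverage is associated with the teacher's nonlinearity. The next example exhibits the effect in the loss used in (1).

**Proposition 1.** *Let $2\le p\le M/4$ and $q=1$. There are a design and a deterministic teacher with $A^\star=0$ and $\operatorname{tr}\Sigma^{-1}\le2$ that satisfy Assumptions 1 and 2 with absolute constants $C_0$ and $\Lambda$. For this pair, the first least-squares slope is at least $p/(2M)$ with probability at least $1-CM/p^2$.*

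## 4 Leverage-balanced distillation

For weights $\omega$, put $S(\omega)=\sum_m\omega_mZ_mZ_m^\top$.

**Definition 1.** *The balanced weights and the balanced estimator are*
$$\omega=\arg\max_{w\in[1,2]^M}\Big\{\log\det S(w)-\sum_{m}\big(\log w_m+w_m^{-1}\big)\Big\},\qquad \widehat A=S(\omega)^{-1}\sum_m\omega_mZ_mV_m^\top. \tag{2}$$
*If $S(\mathbf 1)$ is singular, set $\widehat A=0$.*

The estimator does not use $\Gamma$, $\Lambda$, $C_0$, or $\eta$. Write $S=S(\omega)$, $S_{(m)}=S-\omega_mZ_mZ_m^\top$, and $\ell_m=Z_m^\top S^{-1}Z_m$. Let $f(\ell)=2/(1+\sqrt{1-4\ell})$. This function satisfies $f(0)=1$ and is 2-Lipschitz on $[0,1/16]$.

**Proposition 2.** *If $S(\mathbf1)$ is nonsingular, the maximizer in (2) is unique and is unchanged by an invertible linear transformation of the $Z_m$. If also $\max_mZ_m^\top S(\mathbf 1)^{-1}Z_m\le1/16$, then*
$$\omega_m=\frac1{1-\omega_m\ell_m}=f(\ell_m),\qquad \omega_mS^{-1}Z_m=S_{(m)}^{-1}Z_m. \tag{3}$$

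It follows that
$$\widehat A-A^\star=\sum_mS_{(m)}^{-1}Z_mR_m^\top. \tag{4}$$
The matrix $S_{(m)}$ depends on query $m$ only through the weights of the other queries. We will show that query $m$ changes each of those weights by order $1/M$ at most. Every summand in (4) is then nearly centered.

## 5 Finite-query theory and uncertainty

### 5.1 Risk bounds

A matrix $H\in\mathbb R^{d\times q}$ specifies the effect $\langle H,A^\star\rangle$. The average of one slope map over one region corresponds to a matrix of rank one. Put
$$\varphi_H=Z^\top\Gamma^{-1}HR,\qquad s_H=\|\Gamma^{-1/2}H\Lambda^{1/2}\|_F,$$
and let $\bar\varphi_H$ be the average of $\varphi_H$ over the $M$ queries.

Let $\Xi=\Gamma^{-1/2}\Xi_0\Lambda^{1/2}$, where $\Xi_0$ has independent standard normal entries. For a seminorm $\mathcal N$ on $\mathbb R^{d\times q}$, put
$$\sigma_{\mathcal N}=\sup_{\|B\|_F\le1}\mathcal N(\Gamma^{-1/2}B\Lambda^{1/2}).$$
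Finally, let $\widehat\beta$ be any computed maps within $L^2$ distance $\epsilon_{\rm op}$ of the slope maps of $\widehat A$.

**Theorem 1.** *Under Assumptions 1 and 2, each of the following conclusions holds with probability at least $1-\eta$.*

*(i) If $H$ has rank $k\ge1$ and $M\ge C(pk+L)$, then*
$$|\langle H,\widehat A-A^\star\rangle-\bar\varphi_H|\le Cs_H\frac{\sqrt{L\,(pk+L+\log M)}}M \tag{5}$$
*and*
$$|\langle H,\widehat A-A^\star\rangle|\le Cs_H\sqrt{L/M}. \tag{6}$$

*(ii) If $M\ge C(p+L)$, then, whatever the value of $q$,*
$$\|\widehat\beta-\beta^\dagger\|_{L^2}\le d_\theta+\rho_q+C\sqrt{\frac{\operatorname{tr}\Sigma^{-1}\operatorname{tr}\Lambda+\|\Sigma^{-1}\|\big(\|\Lambda\|+\frac pM\operatorname{tr}\Lambda\big)L}M}+\epsilon_{\rm op}. \tag{7}$$

*(iii) If $M\ge C(pq+L)$, then, for any fixed seminorm $\mathcal N$,*
$$\mathcal N(\widehat A-A^\star)\le C\,\frac{\mathbb E\mathcal N(\Xi)+\sigma_{\mathcal N}\sqrt L}{\sqrt M}. \tag{8}$$

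In the setting of Remark 1, we have $\|\Sigma^{-1}\|\le1/\kappa$ and $L\le M$, so (7) implies (1). The table lists the resulting stochastic errors in units of $C\tau/\kappa$. For every row, (1) gives only $\sqrt{(pq+L)/M}$, and only when $M\gtrsim pq+L$.

| Loss | Error | Sufficient budget |
|---|---|---|
| One regional effect, $\lVert H\rVert_F=1$ | $\sqrt{L/M}$ | $M\gtrsim p+L$ |
| Largest coefficient error | $\sqrt{(\log(pq)+L)/M}$ | $M\gtrsim p+\log q+L$ |
| One slope map in $L^2$ | $\sqrt{(q+L)/M}$ | $M\gtrsim pq+L$ |
| All slope maps in $L^2$ | $\sqrt{(pq+L)/M}$ | $M\gtrsim p+L$ |

For anisotropic designs, (7) also improves the integrated rate. In Proposition 1 with $p=\lfloor cM\rfloor$, the integrated error of least squares stays bounded away from zero, whereas the stochastic term in (7) is at most $C\sqrt{L/M}$.

Let $v_H=\mathrm{Var}(\varphi_H)$, the sandwich variance of least squares in fixed dimension. If $pk/M\to0$ and $v_H/s_H^2$ is bounded away from zero, then (5) and Lyapunov's theorem give
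$$\sqrt{M/v_H}\,\langle H,\widehat A-A^\star\rangle\ \Rightarrow\ N(0,1).$$
A Student interval computed from a fixed number of equal, disjoint query batches is therefore asymptotically exact.

### 5.2 Designs with four moments

At fixed confidence, the exponential tail assumptions can be removed without reducing the range of dimensions. This requires a different estimator, constructed in Appendix C.6.

**Theorem 2.** *Suppose only that $\|a^\top W\|_4\le C_0|a|$ for all $a$ and that $\mathbb E|R|^4<\infty$. Let $M\ge Cp$ be even. There is an estimator $\check A$, depending only on the query pairs and $C_0$, with the following property. For each $H=av^\top$, with probability at least $1-\eta-4e^{-cM}$,*
$$|\langle H,\check A-A^\star\rangle-\bar\varphi_H|\le C\,|\Gamma^{-1/2}a|\,\|v^\top R\|_4\,\frac{\sqrt{p+\log^{12}M}}{M\sqrt\eta}.$$

Since $\|\varphi_H\|_2\le C_0|\Gamma^{-1/2}a|\|v^\top R\|_4$, the estimator has rate $M^{-1/2}$ throughout this range. The remainder has smaller order when $p/M\to0$.

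### 5.3 Minimax lower bounds

Consider the Gaussian teacher $V=A^\top Z+R$, where $R\sim N(0,\Lambda)$ is independent of $Z$. Under Assumption 1, it satisfies Assumption 2 with $C\Lambda$.

**Theorem 3.** *Let $\nu$ satisfy Assumption 1, and let $M\ge Cp$. For every estimator $\widetilde A$, which may use $\nu$ and $\Lambda$, every seminorm $\mathcal N$, and every $t>0$,*
$$\sup_A\mathbb P_A\{\mathcal N(\widetilde A-A)>t\}\ge\tfrac12\,\mathbb P\{\mathcal N(\Xi)>t\sqrt{2M}\}.$$
*Consequently, (6) and (8) are optimal up to constants for $\eta\le1/8$. If instead $\nu=N(0,I_p)$ and $M\le p$, no estimator of a slope coefficient has a finite error bound that holds uniformly in $A$ at any positive confidence level.*

## A Additional related work

**Prediction error.** Oliveira (2016) and Mourtada (2022) give sharp bounds for least squares in the prediction norm. The error in that norm is already of order $\sqrt{p/M}$, so those bounds do not detect a bias of order $p/M$ in one direction.

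**Leverage corrections.** The factor $(1-\text{leverage})^{-1}$ is classical in jackknife formulas, and Chang et al. (2023) use leverage in a first-order bias correction. The closest weighting idea is that of Niu et al. (2025). They remove inversion bias in row sampling with factors of this form, computed from the leverage scores of the full matrix. We have no population scores, so we solve the balance equation within the sample and control the resulting dependence. Dereziński et al. (2022) obtain exact unbiasedness by changing the sampling distribution.

**Proof techniques.** Leave-one-out martingale decompositions are standard in random matrix theory (Bai and Silverstein, 2010). The estimator in Theorem 2 is a U-statistic for a Neumann series, an idea used by Liu et al. (2017), Kong and Valiant (2018), and Chang and Kuchibhotla (2026). Our addition is Lemma 4, whose constant grows exponentially rather than factorially with the order. The descriptions of earlier rates are from memory, and none is used in a proof.

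## B Limitations

The teacher bias $d_\theta$ is unchanged. The constants are not optimized, and we report no experiments. When $p/M$ has a small positive limit, we prove a rate but not a limiting distribution. Part (iii) of Theorem 1 retains the budget $M\gtrsim pq+L$. We make no computational claim for Theorem 2.

If $\Gamma$ is known exactly, a sample-split one-step correction also removes the least-squares bias. Our estimators, like the one in (1), do not need this knowledge. They therefore apply when the target population is available only through sampled covariates.

## C Proofs

### C.1 Proof of Proposition 1

Let $\xi$ be a uniform sign, $T$ a Bernoulli$(1/2)$ variable, and $g\sim N(0,I_{p-1})$, all independent. Put
$$X=(\xi,\sqrt{2p}\,Tg),\qquad V=\xi(1-2T).$$
Almost surely, $V$ is a function of $X$. We have $\mathbb EZV=0$, $|V|=1$, $\Sigma=\mathrm{diag}(1,p,\dots,p)$, and $W=(1,\xi,\sqrt2Tg)$. The assumptions therefore hold with absolute constants. The probability bound is trivial for $p<8$, so assume $p\ge8$.

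Now let $\xi,V\in\mathbb R^M$ denote the sample vectors. Let $P$ project onto the span of the last $p-1$ design columns, and put $Q=I-P$. Since $P$ is supported on $\{m:T_m=1\}$, we have $PV=-P\xi$.

With probability at least $1-64M/p^2$, $|\sum_m(1-2T_m)|\le p/8$. On this event, both groups have at least $M/4$ members. Hence $P$ has rank $p-1$ almost surely, and $\mathbf 1^\top Q\mathbf 1>0$.

Let $\tilde\xi$ be the residual of $\xi$ after regression on all other columns. The first slope is $\tilde\xi^\top V/|\tilde\xi|^2$, where $|\tilde\xi|^2\le M$ and
$$\tilde\xi^\top V=\sum_m(1-2T_m)+\xi^\top P\xi-\frac{(\mathbf 1^\top Q\xi)(\mathbf 1^\top QV)}{\mathbf 1^\top Q\mathbf 1}.$$
Condition on all $T_m$ and $g_m$. The second term has mean $p-1$ and variance at most $2p$. The last term has absolute mean at most one, by Cauchy–Schwarz. Chebyshev's and Markov's inequalities give $\tilde\xi^\top V\ge p-1-3p/8\ge p/2$, except with conditional probability $C/p\le CM/p^2$. ∎

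### C.2 Proof of Proposition 2

The function $\log w+1/w$ has derivative $(w-1)/w^2$, which increases strictly from $0$ to $1/4$ on $[1,2]$. The objective in (2) is therefore strictly concave. An invertible linear transformation changes it only by a constant.

Under the leverage condition, $S\succeq S(\mathbf1)$ gives $\ell_m\le1/16$. The $m$th partial derivative of the objective is $\ell_m-(\omega_m-1)/\omega_m^2$. It is nonnegative if $\omega_m=1$ and negative if $\omega_m=2$, so it vanishes at the maximizer. Thus $\omega_m(1-\omega_m\ell_m)=1$, whose root in $[1,2]$ is $f(\ell_m)$.

Since $\omega_m\ell_m<1$, the matrix $S_{(m)}$ is positive definite. Finally,
$$S_{(m)}S^{-1}Z_m=(1-\omega_m\ell_m)Z_m=Z_m/\omega_m.\qquad∎$$

### C.3 Auxiliary lemmas for Theorem 1

Write $n=M$. Scale $H$ so that $s_H=1$. Let the columns of $O\in\mathbb R^{q\times k}$ be an orthonormal basis of the row space of $\Gamma^{-1/2}H\Lambda^{1/2}$. In this subsection and the next, $H$ denotes the $d\times k$ matrix $\Gamma^{-1/2}H\Lambda^{1/2}O$, which has Frobenius norm one. Put
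$$z_j=W_j/\sqrt n,\qquad u_j=O^\top\Lambda^{-1/2}R_j/\sqrt n.$$
These pairs are independent and identically distributed, with $\mathbb Ez_jz_j^\top=I/n$ and $\mathbb Ez_ju_j^\top=0$. They satisfy
$$\|a^\top z_j\|_{\psi_2}\le\frac{C_0|a|}{\sqrt n},\qquad \|z_j^\top Bu_j\|_{\psi_1}\le\frac{\|B\|_F}n,\qquad \|v^\top u_j\|_{\psi_1}\le\frac{|v|}{\sqrt n}. \tag{9}$$
The third bound follows from the second, because the first column $e$ of $\Gamma^{1/2}$ is a unit vector with $e^\top W=1$.

For $\mathcal I\subseteq[n]$, compute balanced weights $\omega^{\mathcal I}$ from the queries in $\mathcal I$ alone. Define
$$\Delta_{\mathcal I}=\Big(\sum_{j\in\mathcal I}\omega_j^{\mathcal I}z_jz_j^\top\Big)^{-1}\sum_{j\in\mathcal I}\omega^{\mathcal I}_jz_ju_j^\top,\qquad F_{\mathcal I}=\Big\langle H,\Delta_{\mathcal I}-\sum_{j\in\mathcal I}z_ju_j^\top\Big\rangle.$$
By Proposition 2, the left side of (5) equals $|F_{[n]}|$ whenever the Gram matrix is nonsingular.

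Fix a sufficiently large constant $C_1$ and put
$$\epsilon^2=C_1(dk+L+\log n)/n.$$
The condition in part (i) ensures that $n^{-1/2}\le\epsilon\le1/100$. Call $\mathcal I$ *regular* if the following conditions hold.

- (a) $\|\sum_{\mathcal I}z_jz_j^\top-I\|\le\epsilon$.
- (b) $\|\sum_{\mathcal I}z_ju_j^\top\|_F\le\epsilon$.
- (c) $|z_j|^2\le\epsilon$ and $|z_j||u_j|\le\epsilon$ for all $j\in\mathcal I$.
- (d) $\mathcal K_{\mathcal I}:=\sup_{\|B\|_F\le1}\sum_{\mathcal I}|z_j^\top Bu_j|\le10$.

**Lemma 1.** *A fixed set of size $n$ or $n-1$ is regular except with probability at most $\pi:=n^{-4}e^{-L}$. For $t\ge10$, we have $\mathbb P(\mathcal K_{[n]}>t)\le e^{-nt/4}$. If $\mathcal I$ is regular, then (3) holds for $\mathcal I$, its weights lie in $[1,1+4\epsilon]$, and $\|\Delta_{\mathcal I}\|_F\le C\epsilon$.*

*Proof.* Bernstein's inequality, applied on nets of sizes $9^d$ and $5^{dk}$, bounds the failure probabilities of (a) and (b) by $2\exp(Cdk-cn\epsilon^2)$. Omitting one query shifts the mean in (a) by only $1/n\le\epsilon/2$. The same nets and (9) bound the failure probability of (c) by $4n\exp(Cdk-cn\epsilon)$.

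The sum in (d) is a seminorm of $B$, so its supremum is at most twice its maximum on a $1/2$-net. Exponential Markov's inequality and $dk\le n$ give
$$\mathbb P(\mathcal K_{[n]}>t)\le5^{dk}2^ne^{-nt/2}\le e^{-nt/4},\qquad t\ge10.$$
The first claim follows for large $C_1$.

On a regular set, all unweighted leverages are at most $2\epsilon$. Proposition 2 applies and gives $\omega_j^{\mathcal I}\le1+4\epsilon$. Conditions (b) and (d) then give $\|\Delta_{\mathcal I}\|_F\le2(\epsilon+40\epsilon)$. ∎

For the next two lemmas, condition on the first $n-1$ pairs and assume that $[n-1]$ is regular. Expectations and Orlicz norms refer to the last pair only. Let $\chi$ be the indicator that this pair satisfies (c).

Write $w=\omega^{[n-1]}$, $\omega=\omega^{[n]}$, and $\delta_j=\omega_j-w_j$ for $j<n$. Put
$$G=\Big(\sum_{j<n}w_jz_jz_j^\top\Big)^{-1},\qquad G_\circ=\Big(\sum_{j<n}\omega_jz_jz_j^\top\Big)^{-1},\qquad G_+=\Big(\sum_{j\le n}\omega_jz_jz_j^\top\Big)^{-1}.$$
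All three matrices have norm at most two, and $\|G-I\|\le C\epsilon$. When $\chi=1$, Proposition 2 also applies to the full sample.

**Lemma 2.** *We have $\chi\sum_{j<n}|\delta_j|\le16\epsilon$, and $\|\chi\delta_j\|_{\psi_1}\le C\epsilon/n$ for each $j<n$.*

*Proof.* Assume that $\chi=1$. Put $g_{jl}=z_j^\top Gz_l$ and
$$P=G_+^{-1}-G^{-1}=\sum_{l<n}\delta_lz_lz_l^\top+\omega_nz_nz_n^\top.$$
The resolvent identity $G_+=G-GPG+GPG_+PG$ gives
$$z_j^\top(G_+-G)z_j=-\sum_{l<n}\delta_lg_{jl}^2-\omega_ng_{jn}^2+(PGz_j)^\top G_+(PGz_j).$$
For any $y=\sum_{l\le n}a_lz_l$,
$$y^\top G_+y=\sup_x\sum_{l\le n}\{2a_lx^\top z_l-\omega_l(x^\top z_l)^2\}\le\sum_{l\le n}a_l^2/\omega_l.$$
The last term of the preceding identity therefore lies between $0$ and $\sum_{l<n}\delta_l^2g_{jl}^2+\omega_ng_{jn}^2$. Using $|\delta_l|\le1$, (3), and the Lipschitz bound for $f$, we obtain
$$|\delta_j|\le4\sum_{l<n}g_{jl}^2|\delta_l|+4g_{jn}^2. \tag{10}$$

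Let $N=(4g_{jl}^2)_{j,l<n}$. For every $j\le n$,
$$\sum_{l<n}g_{jl}^2\le z_j^\top Gz_j\le2\epsilon,$$
so the row sums of $N$ are at most $1/2$. The matrix $Q=\sum_{t\ge0}N^t$ is symmetric, has nonnegative entries, and has row sums at most two. It does not depend on the last pair. Iterating (10) gives
$$|\delta_j|\le4\sum_{l<n}Q_{jl}g_{ln}^2.$$
Summing over $j$ proves the first claim. The second follows from the triangle inequality and $\|g_{ln}^2\|_{\psi_1}\le C|Gz_l|^2/n\le C\epsilon/n$. ∎

**Lemma 3.** *We have*
$$\|\chi(F_{[n]}-F_{[n-1]})\|_{\psi_1}\le C\epsilon/n,\qquad \mathbb E\big[\chi\,|z_n^\top(G_\circ-G)Hu_n|\big]\le C\epsilon n^{-3/2}.$$

*Proof.* Assume that $\chi=1$. Write $\Delta=\Delta_{[n-1]}$ and $e_j=u_j-\Delta^\top z_j$ for $j\le n$. The normal equations give $\sum_{j<n}w_jz_je_j^\top=0$. Hence, by (3),
$$\Delta_{[n]}-\Delta=G_+\sum_{j\le n}\omega_jz_je_j^\top=G_\circ z_ne_n^\top+G_+\sum_{j<n}\delta_jz_je_j^\top.$$
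Put $\Theta=\sum_{j<n}\delta_jz_jz_j^\top$. The resolvent identity and (3) give
$$G_\circ-G=-G_\circ\Theta G,\qquad G_+=G_\circ-G_\circ z_nz_n^\top G_\circ.$$
Thus both $G_\circ-G$ and $G_+-G+Gz_nz_n^\top G$ have norm at most $C\max_j|\delta_j|$. It follows that
$$F_{[n]}-F_{[n-1]}=z_n^\top(G-I)Hu_n-z_n^\top GH\Delta^\top z_n+\sum_{j<n}\delta_jz_j^\top GHe_j+\mathcal R, \tag{11}$$
where $|\mathcal R|\le C\Psi\max_{j<n}\zeta_j$ with
$$\Psi=|z_n||He_n|+\sum_{j<n}|\delta_j||z_j||He_j|,\qquad \zeta_j=|\delta_j|+\frac{|z_j^\top Gz_n|\,|z_n^\top GHe_j|}{|z_j||He_j|}.$$
Here $0/0=0$. We show that each of the four terms in (11), multiplied by $\chi$, has $\psi_1$ norm at most $C\epsilon/n$.

*First term.* Apply (9) and $\|G-I\|\le C\epsilon$.

*Second term.* The singular values of $GH\Delta^\top$ sum to at most $\|GH\|_F\|\Delta\|_F\le C\epsilon$. Apply (9) to each term of its singular value decomposition.

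*Third term.* Conditions (a) and (d) give
$$\sum_{j<n}|z_j^\top GHe_j|\le10\|GH\|_F+\Big(\sum_{j<n}|H^\top Gz_j|^2\Big)^{1/2}\Big(\sum_{j<n}|\Delta^\top z_j|^2\Big)^{1/2}\le C.$$
These coefficients do not depend on the last pair, so Lemma 2 gives the required bound.

*Fourth term.* By (c), $|z_j||e_j|\le C\epsilon$ for all $j\le n$. Lemma 2 therefore gives $\chi\Psi\le C\epsilon$.

We also need a smaller bound on the $\psi_1$ norm of $\chi\Psi$. Condition (d) says that $\sum_{j<n}|z_j^\top Bu_j|\le10\|B\|_F$ for all $B$. Averaging over a standard Gaussian matrix $B$ gives $\sum_{j<n}|z_j||u_j|\le C\sqrt{dk}$. By (a), $\sum_{j<n}|z_j||\Delta^\top z_j|\le C\sqrt d$. Hence $\sum_{j<n}|z_j||He_j|\le C\sqrt n$.

For $r\ge2$, Minkowski's inequality in $L^{r/2}$ and (9) give
$$\big\||He_n|\big\|_r^2\le\sum_l\|(He_n)_l\|_r^2\le Cr^2/n.$$
Combining these bounds with Lemma 2 yields $\|\chi\Psi\|_{\psi_1}\le C\sqrt{\epsilon/n}$.

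By Lemma 2 and (9), $\|\chi\zeta_j\|_{\psi_1}\le b$ for some $b=C/n$. Put $T=(\max_j\chi\zeta_j/b-\log n)_+$. Then
$$\mathbb Ee^T\le1+\frac1n\sum_{j<n}\mathbb Ee^{\chi\zeta_j/b}\le3,$$
so $\|T\|_{\psi_1}\le2$. Since $\chi\Psi\max_j\zeta_j\le b\chi\Psi\log n+Cb\epsilon T$, we obtain
$$\|\chi\mathcal R\|_{\psi_1}\le\frac Cn\Big(\sqrt{\epsilon/n}\,\log n+\epsilon\Big)\le\frac{C\epsilon}n.$$
The last step uses $n\epsilon\ge\sqrt n$. This proves the first assertion.

For the second assertion, (a) implies that $|\Theta x|^2\le2\sum_{j<n}\delta_j^2(z_j^\top x)^2$ for all $x$. Hence
$$\mathbb E\big[\chi|\Theta GHu_n|^2\big]\le2\sum_{j<n}\|\chi\delta_j\|_4^2\,\|z_j^\top GHu_n\|_4^2\le\frac{C\epsilon^2}{n^3}\sum_{j<n}|H^\top Gz_j|^2\le\frac{C\epsilon^2}{n^3}.$$
The assertion follows because $G_\circ-G=-G_\circ\Theta G$ and $\chi|G_\circ z_n|\le1$. ∎

### C.4 Proof of Theorem 1(i)

Let $\mathcal G$ and $\mathcal G_i$ be the events that $[n]$ and $[n]\setminus\{i\}$ are regular. Put $F=F_{[n]}1_{\mathcal G}$ and $F^{(i)}=F_{[n]\setminus\{i\}}1_{\mathcal G_i}$. By Lemma 1, these variables are bounded by a constant.

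*The mean.* By (4) and exchangeability,
$$\mathbb EF=n\,\mathbb E\big[z_n^\top(G_\circ-I)Hu_n1_{\mathcal G}\big].$$
On both $\mathcal G$ and $\mathcal G_n\cap\{\chi=1\}$, we have $\|G_\circ\|\le2$, and so $|z_n^\top(G_\circ-I)Hu_n|\le3\epsilon$. The symmetric difference of these events has probability at most $2\pi$. Replacing $1_{\mathcal G}$ by $\chi1_{\mathcal G_n}$ therefore changes the right side by at most $Cn\pi$.

Split $G_\circ-I=(G_\circ-G)+(G-I)$. By Lemma 3, the first part contributes at most $C\epsilon/\sqrt n$. Given the first $n-1$ pairs, $z_n^\top(G-I)Hu_n$ is centered and has $L^2$ norm at most $C/n$. Since $\mathbb P(\chi=0)\le\pi$, the second part contributes at most $C\sqrt\pi$. Thus
$$|\mathbb EF|\le C\epsilon/\sqrt n. \tag{12}$$

*The fluctuation.* Write $F-F^{(i)}=a_i+b_i$, where $a_i=(F-F^{(i)})1_{\mathcal G\cap\mathcal G_i}$. Then $\mathbb E|b_i|\le C\pi$. By Lemma 3, the $\psi_1$ norm of $a_i$, conditional on all pairs except the $i$th, is at most $s:=C\epsilon/n$.

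Let $\mathbb E_i$ denote expectation conditional on the first $i$ pairs. Because $F^{(i)}$ does not depend on pair $i$,
$$F-\mathbb EF=\sum_iD_i+\sum_i(\mathbb E_i-\mathbb E_{i-1})b_i,\qquad D_i=(\mathbb E_i-\mathbb E_{i-1})a_i.$$
Jensen's inequality gives $\mathbb E_{i-1}\exp(|\mathbb E_ia_i|/s)\le2$. Consequently, $\mathbb E_{i-1}e^{\lambda D_i}\le e^{C\lambda^2s^2}$ for $|\lambda|\le c/s$. Iterating this inequality and applying Chernoff's bound gives
$$\Big|\sum_iD_i\Big|\le Cs(\sqrt{nL}+L)\le C\epsilon\sqrt{L/n}$$
with probability at least $1-2e^{-L}$. By Markov's inequality, the sum involving the $b_i$ has absolute value at most $1/n$, except with probability $Cn^2\pi$.

Since $n$ exceeds a large constant, $Cn^2\pi+\mathbb P(\mathcal G^c)\le e^{-L}$. Together with (12), this proves (5) with probability at least $1-3e^{-L}$. Bernstein's inequality gives $|\bar\varphi_H|\le C\sqrt{L/n}$ except with probability $2e^{-L}$, which proves (6). The total failure probability is $5e^{-L}=\eta$. ∎

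### C.5 Proof of Theorem 1(ii) and (iii)

Put $\Delta=\Gamma^{1/2}(\widehat A-A^\star)\Lambda^{-1/2}$ and $\mathcal D=\{\sum_jz_jz_j^\top\succeq I/2\}$. The net argument in Lemma 1 gives $\mathbb P(\mathcal D^c)\le2e^{-cn}$.

Suppose that $\|B\|_F=1$, that $B$ has rank at most $k$, and that $n\ge C_2dk$ for a large constant $C_2$. Applying (6) for all $L\le cn$ gives
$$\mathbb P(|\langle B,\Delta\rangle|>t)\le5e^{-cnt^2} \tag{13}$$
for $t$ up to a small constant. After decreasing $c$, monotonicity extends (13) to $0\le t\le40$.

All weights lie in $[1,2]$. On $\mathcal D$, we therefore have $|\langle B,\Delta\rangle|\le4\mathcal K_{[n]}$, where $\mathcal K_{[n]}$ is formed using the row space of $B$. Lemma 1 bounds the probability of $\mathcal D\cap\{|\langle B,\Delta\rangle|>t\}$ by $e^{-nt/16}$ for $t\ge40$. Integrating the tails and rescaling, we find that, for every $B$ of rank at most $k$,
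$$\|\langle B,\Delta\rangle1_{\mathcal D}\|_r\le C\sqrt{r/n}\,\|B\|_F,\qquad 2\le r\le n. \tag{14}$$

*Part (ii).* Rotate the spatial basis so that $\Lambda$ is diagonal with decreasing entries. Let $T$ consist of the last $p$ rows of $\Gamma^{-1/2}$. Block inversion gives $TT^\top=\Sigma^{-1}$. The slope error relative to $A^\star$ is $\|T\Delta\Lambda^{1/2}\|_F$.

Divide the columns into consecutive blocks of size $k=\lfloor n/(C_2d)\rfloor$, allowing a shorter last block. For block $b$, put $Y_b=T\Delta_b\Lambda_b^{1/2}1_{\mathcal D}$. Let $g$ be an independent standard Gaussian matrix of the same shape. Conditioning first on $Y_b$ and then on $g$, and using (14), gives
$$c\sqrt r\,\big\|\|Y_b\|_F\big\|_r\le\|\langle g,Y_b\rangle\|_r\le C\sqrt{r/n}\,\big\|\|T^\top g\Lambda_b^{1/2}\|_F\big\|_r.$$
Gaussian concentration now yields
$$\big\|\|Y_b\|_F\big\|_r^2\le\frac Cn\big(\operatorname{tr}\Sigma^{-1}\operatorname{tr}\Lambda_b+r\|\Sigma^{-1}\|\|\Lambda_b\|\big).$$
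The largest entry of each block after the first is at most the average of the preceding block. Hence
$$\sum_b\|\Lambda_b\|\le\|\Lambda\|+\operatorname{tr}\Lambda/k\le\|\Lambda\|+Cp\operatorname{tr}\Lambda/n.$$
Sum over blocks using Minkowski's inequality in $L^{r/2}$, and apply Markov's inequality with $r=2L$. This gives the stochastic term in (7), except with probability $e^{-2L}+\mathbb P(\mathcal D^c)\le\eta$. The triangle inequality adds $d_\theta+\rho_q+\epsilon_{\rm op}$.

*Part (iii).* Take $k=q$. On $\mathcal D$, $\|\Delta\|_F\le4\mathcal K_{[n]}$, where $\mathcal K_{[n]}$ now uses all $q$ coordinates. Thus $\mathbb P(\|\Delta\|_F>40)\le3e^{-cn}\le\eta/2$. By (13), the matrix $\zeta=\sqrt n\,\Delta1\{\|\Delta\|_F\le40\}$ satisfies $\|\langle B,\zeta\rangle\|_{\psi_2}\le C\|B\|_F$ for every $B$.

We use the tail form of the majorizing measure theorem (Talagrand, 2014; Liaw et al., 2017). It states that, for such a random vector and any bounded symmetric set $\mathcal T$,
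$$\sup_{B\in\mathcal T}\langle B,\zeta\rangle\le C\Big(\mathbb E\sup_{B\in\mathcal T}\langle B,\Xi_0\rangle+\sqrt L\sup_{B\in\mathcal T}\|B\|_F\Big)$$
with probability at least $1-2e^{-L}$. Choose $\mathcal T$ to have support function $B\mapsto\mathcal N(\Gamma^{-1/2}B\Lambda^{1/2})$. Its radius is $\sigma_{\mathcal N}$, and (8) follows. ∎

### C.6 Proof of Theorem 2

We begin with a variance bound for U-statistics of growing order. Call a random vector $\xi$ *admissible* if $\|a^\top\xi\|_4\le|a|$ for all $a$.

**Lemma 4.** *Let $(x_i,y_i)$, $i\le n$, be independent and identically distributed pairs of admissible vectors in $\mathbb R^D$, and put $N_i=x_iy_i^\top-\mathbb Ex_iy_i^\top$. For deterministic vectors $a,b$ and matrices $B_l$, all of norm at most one, define*
$$h(i_1,\dots,i_j)=a^\top N_{i_1}B_1N_{i_2}\cdots B_{j-1}N_{i_j}b.$$
*If $2\le j\le n/2$ and $D\ge(4j)^{12}$, then the average $\bar h$ over ordered tuples of distinct indices satisfies $\mathbb E\bar h^2\le C^jD^{j-1}/n^j$.*

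*Proof.* Terms with different index sets are uncorrelated. Therefore
$$\mathbb E\bar h^2\le(2/n)^j\sum_\sigma\big|\mathbb E\,h(1,\dots,j)\,h(\sigma_1,\dots,\sigma_j)\big|, \tag{15}$$
where $\sigma$ ranges over the permutations of $[j]$.

Fix $\sigma$, and form the multigraph on $[j]$ that is the union of the paths $(1,\dots,j)$ and $(\sigma_1,\dots,\sigma_j)$. The expectation in (15) contracts one copy of $\mathbb E(N\otimes N)$ at each vertex along the edges of this graph. With an independent copy $(x',y')$,
$$\mathbb E(N\otimes N)=\mathbb E(x\otimes y\otimes x\otimes y)-\mathbb E(x\otimes y\otimes x'\otimes y').$$
Expand this difference at every vertex to obtain $2^j$ contractions. Absorb each $B_l$ into one adjacent factor, and contract the four path ends with $a$ and $b$.

A vertex of degree $m$ now carries a tensor $\mathbb E(\xi_1\otimes\dots\otimes\xi_4)$. Of its factors, $m$ are admissible vectors, and the others are scalars with $L^4$ norm at most one. For independent copies of an admissible vector,
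$$\|\langle\xi,\xi'\rangle\|_4\le\big\||\xi'|\big\|_4\le\sqrt D.$$
The squared Frobenius norm of the vertex tensor is $\mathbb E\prod_l\langle\xi_l,\xi_l'\rangle$. By Hölder's inequality, its Frobenius norm is at most $D^{m/4}$. If $m=4$, contracting one factor with a unit vector shows that any reshaping with one index on one side and three on the other has operator norm at most $D^{3/4}$.

Order the vertices. View each tensor as a linear map from the indices on edges to earlier vertices to the indices on edges to later vertices. The contraction is a composition of these maps, each tensored with an identity. Its absolute value is therefore at most the product of their operator norms. The degrees sum to $4(j-1)$, so this product is at most $D^{j-1-t/4}$, where $t$ is the number of degree-four vertices with an odd number of edges to earlier vertices.

Let $s$ be the number of edges of the second path that are absent from the first. There are $2s$ edges of multiplicity one, and they touch at least $s$ vertices. At least $s-4$ of these vertices have degree four. The edge multiplicities at such a vertex are $(1,1,1,1)$ or $(2,1,1)$. In a uniformly random ordering, its number of edges to earlier vertices is odd with probability $2/5$ or $1/3$, respectively. Some ordering therefore has $t\ge(s-4)_+/3$.

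A permutation with a given $s$ consists of $s+1$ intervals of $[j]$, reordered and possibly reversed. The number of such permutations is at most
$$\binom{j-1}s(s+1)!\,2^{s+1}\le2(s+1)(2j)^s.$$
The sum in (15) is thus at most
$$2^jD^{j-1}\sum_{s\ge0}2(s+1)(2j)^sD^{-(s-4)_+/12}\le C2^jj^4D^{j-1}.\qquad∎$$

*The pilot.* Split the queries into two halves of size $n=M/2$, and put $\alpha=1/(4C_0^4)$. For every unit vector $a$, the Paley–Zygmund and Markov inequalities give
$$\mathbb P(|a^\top W|\ge1/2)\ge2\alpha,\qquad \mathbb P\big(|a^\top W|>\sqrt{2/\alpha}\big)\le\alpha/2.$$
These events form a class of VC dimension at most $Cd$. By the VC inequality, their empirical frequencies in the first half are all within $\alpha/4$ of their probabilities on an event $\mathcal P$ of probability at least $1-2e^{-cn}$.

Let $m(a)$ be the $\lceil\alpha n\rceil$th largest value of $|a^\top Z_i|$ in that half. On $\mathcal P$,
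$$\tfrac14a^\top\Gamma a\le m(a)^2\le\tfrac2\alpha a^\top\Gamma a\qquad\text{for all }a.$$
In a fixed enumeration of the rational positive definite matrices, take the first $\widetilde\Gamma$ satisfying
$$\tfrac18a^\top\widetilde\Gamma a\le m(a)^2\le\tfrac4\alpha a^\top\widetilde\Gamma a\qquad\text{for all }a,$$
or the identity if there is none. Put $P=(\alpha/16)\widetilde\Gamma^{-1}$. On $\mathcal P$, a suitable matrix exists, and
$$(\alpha/16)^2\Gamma^{-1}\preceq P\preceq\Gamma^{-1}.$$
Let $A_0$ be the minimum-norm least-squares fit on the first half.

*The estimator.* Put $J=\lceil C_3\log n\rceil$ for a large constant $C_3$. For each ordered $J$-tuple of distinct queries from the second half, start at $A_0$ and successively apply
$$A\leftarrow A+PZ_i(V_i-A^\top Z_i)^\top.$$
Average the outputs over all tuples. Exchange the roles of the halves, and let $\check A$ be the average of the two results.

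*The error.* Put $u=v^\top R$. By scaling, assume that $\|u\|_4=1$ and that $\bar a=\Gamma^{-1/2}a$ is a unit vector. (If $u=0$ almost surely, the fit is exact on the pilot events.) Let $\Delta_0=\Gamma^{1/2}(A_0-A^\star)v$. On $\mathcal P$, the pilot's normalized Gram matrix dominates $\alpha\Gamma/4$. Hence
$$\mathbb E[|\Delta_0|^21_{\mathcal P}]\le C\,\mathbb E|Wu|^2/n\le Cd/n\le C.$$

Condition on a pilot in $\mathcal P$. Put $\bar P=\Gamma^{1/2}P\Gamma^{1/2}$ and $B=I-\bar P$, so that $\|B\|\le\rho:=1-(\alpha/16)^2$. Each update multiplies the augmented error vector $(\Delta,1)$ by
$$I+x_iy_i^\top=\bar B+N_i,\qquad x_i=(\bar PW_i,0),\quad y_i=(-W_i,u_i),\quad \bar B=\mathrm{diag}(B,1),$$
where $N_i=x_iy_i^\top-\mathbb Ex_iy_i^\top$. The vectors $x_i$ and $y_i$ are admissible after division by $C_0+1$. Expand the product of the $J$ updates according to the number $j$ of factors $N_i$.

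The term with $j=0$ is $\bar a^\top B^J\Delta_0$. For $j=1$, we use $N_i(0,1)=(\bar PW_iu_i,0)$ and $\sum_{t<J}B^t\bar P=I-B^J$. Each term involving $\Delta_0$ contains $J-1$ factors $B$. After averaging, the terms with $j\le1$ therefore differ from $n^{-1}\sum_i\bar a^\top W_iu_i$, in conditional $L^2$ norm, by at most
$$CJ\rho^{J-1}(1+|\Delta_0|)\le C(1+|\Delta_0|)/n.$$

A term with $j\ge2$ is the average over distinct indices of
$$(\bar a,0)^\top\bar B^{t_0}N_{i_1}\bar B^{t_1}\cdots N_{i_j}\bar B^{t_j}(\Delta_0,1),\qquad t_0+\dots+t_j=J-j.$$
The last row of each $N_i$ is zero. Every power of $\bar B$ except the last can therefore be replaced by $\mathrm{diag}(B^{t_l},0)$, whose norm is at most $\rho^{t_l}$.

Pad the vectors with zeros to dimension $D=\max\{d+1,(4J)^{12}\}$. If the constant in $M\ge Cp$ is large, then $D/n$ is as small a constant as we wish. Apply Lemma 4 and sum over $t_0,\dots,t_{j-1}$. The terms with $j\ge2$ have total conditional $L^2$ norm at most
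$$(1+|\Delta_0|)\sum_{j\ge2}\Big(\frac C{1-\rho}\Big)^j\frac{D^{(j-1)/2}}{n^{j/2}}\le C(1+|\Delta_0|)\frac{\sqrt D}n.$$

Integrate over the pilots and average the two halves. Their linear terms combine to give $\bar\varphi_H$. On the intersection of the two pilot events, the remainder has second moment at most $CD/M^2$. Markov's inequality proves the theorem. ∎

### C.7 Proof of Theorem 3

Give $A$ the distribution of $\sqrt{2/M}\,\Xi$. Its posterior is matrix normal, with column covariance $\Lambda$ and row covariance
$$\Big(M\Gamma/2+\sum_mZ_mZ_m^\top\Big)^{-1}.$$
By the net argument in Lemma 1, $\sum_mZ_mZ_m^\top\preceq3M\Gamma/2$ with probability at least $1/2$. On this event, the posterior is the law of $\Xi/\sqrt{2M}$ plus an independent Gaussian matrix.

Anderson's (1955) inequality states that translating a symmetric convex set cannot increase its probability under a centered Gaussian law. On the same event, the posterior probability of $\mathcal N(\widetilde A-A)>t$ is therefore at least $\mathbb P\{\mathcal N(\Xi)>t\sqrt{2M}\}$. Averaging over the data proves the first assertion.

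Suppose that $\sigma_{\mathcal N}>0$. The variable $\mathcal N(\Xi)$ dominates $\sigma_{\mathcal N}|g|$ for some standard normal $g$. By Gaussian concentration, its mean exceeds its median by at most $C\sigma_{\mathcal N}$. For $\eta\le1/8$, it therefore exceeds $c\{\mathbb E\mathcal N(\Xi)+\sigma_{\mathcal N}\sqrt L\}$ with probability greater than $2\eta$. This matches (8). Taking $\mathcal N=|\langle H,\cdot\rangle|$ matches (6).

Finally, let $\nu=N(0,I_p)$ and $M\le p$. Almost surely, the coordinate vector of a given slope lies outside the span of $Z_1,\dots,Z_M$. Under the prior $A\sim\lambda\Xi$, the posterior variance of each coefficient of that slope tends to infinity as $\lambda\to\infty$. By dominated convergence, the Bayes probability of estimating it within any fixed distance tends to zero. ∎
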